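# Linearized augmented Lagrangian and alternating direction methods for low-rank problems: step sizes beyond the spectral radius bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan proved that their linearized augmented Lagrangian method (LALM) and alternating direction methods (LADMs) for nuclear norm minimization converge when $\tau\rho(\mathcal A^*\mathcal A)<1$. The constant has since been raised to $4/3$, which is optimal for the LALM if every initial point is allowed. We show that for low-rank problems and suitable initial points, the spectral radius can be replaced by a much smaller quantity.

For a generic operator, the spectral radius restricted to low-rank matrices suffices, under an explicit condition on the initial point. For the completion of an incoherent matrix sampled at random with rate $q$, the LALM started from zero converges linearly with $\tau=s/q$ for any fixed $s\in(0,4/3)$, and no iterate exceeds the true rank. This holds with high probability once the number of samples per row exceeds a polynomial in the rank, the incoherence, a condition number and the logarithm of the dimension. The constant $4/3$ is asymptotically the limit of stability. The convergence result also covers the LADM for the least squares model, under stated restrictions on the noise and the parameters.

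## 1. Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ be linear, and let $b$ consist of exact or noisy measurements $\mathcal AX^*$ of a low-rank matrix $X^*$. Three standard models for recovering $X^*$ are

$$\min_X\{\|X\|_*:\mathcal AX=b\},\tag{1.1}$$

$$\min_X\ \|X\|_*+\frac1{2\mu}\|\mathcal AX-b\|^2,\tag{1.2}$$

$$\min_X\{\|X\|_*:\|\mathcal AX-b\|\le\delta\}.\tag{1.3}$$

Yang and Yuan [21] proposed the LALM for (1.1) and LADMs for (1.2) and (1.3). Each has a penalty parameter $\beta$ and a step size $\tau$, and needs one singular value shrinkage per iteration. Their Theorems 3.3, 4.2 and 4.3 give convergence for $\tau\rho<1$, where $\rho=\rho(\mathcal A^*\mathcal A)$ is the spectral radius.

Later work enlarged this range to $\tau\rho<4/3$ and showed that the constant is optimal for general convex problems [1, 11, 12, 15]. For the corresponding iteration in semidefinite programming, eventual linear convergence is known in the same range when the limit is strictly complementary [14].

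All these bounds are proportional to $1/\rho$, which can be very pessimistic. If $\mathcal A$ samples a fraction $q$ of the entries, then $\rho=1$, while $\|\mathcal AH\|^2\approx q\|H\|_F^2$ for a typical low-rank $H$. This suggests steps of order $1/q$. The difficulty is to prove that the iterates avoid the directions in which such steps are unstable.

We prove the following results for the unmodified schemes.

1. **Generic operators (Theorem 2.2).** For all three models, $\rho$ can be replaced by its restriction to matrices of rank at most $3\bar r$. The number $\bar r$ is determined by the initial point and a KKT pair. The choice $\bar r=\min(m,n)$ is always allowed and recovers the $4/3$ theorem. For noiseless Gaussian measurements with $p\gtrsim(m+n)\operatorname{rank}X^*$, a zero start and suitable $\beta$, the admissible step grows by a factor of order at least $mn/p$.

2. **Matrix completion (Theorem 3.6, the main result).** Under the sampling condition (3.1) and from a zero start, the LALM converges linearly with high probability for $\tau=s/q$, where $0<s<4/3$ is fixed. So does the LADM for (1.2), if $\beta\mu$ is small and $\mu$ dominates the noise. When rank, incoherence and conditioning are bounded, $q$ can be of order $\log^6N/N$, where $N=m+n$. The step then exceeds the known bound by a factor of order $N/\log^6N$.

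3. **Limits (Section 4).** For the LALM, a restriction on the initial point is necessary whenever $\tau\rho>4/3$. In noiseless completion, stability is lost at $\tau q=4/3+o(1)$. With any previously admissible step, the LALM needs at least order $q^{-1/2}$ iterations to halve the error from a zero start. With the long step, suitable $\beta$ and bounded rank, it reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map. The symbols $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ denote the Frobenius norm, the largest absolute entry and the largest row norm. The $i$th singular value is $\sigma_i(\cdot)$, the entrywise product is $\circ$, and $e_i$ is a coordinate vector. The shrinkage $\mathcal D_t$ is the proximal map of $t\|\cdot\|_*$. Throughout, $N=m+n$ and $t=\tau/\beta$.

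Section 2 treats generic operators and Section 3 treats matrix completion. Section 4 contains the negative results. Section 5 discusses related work and the ideas taken from it, and Section 6 concludes.

## 2. LALM and LADMs with a generic operator

### 2.1. A common form of the schemes

Let $\varphi=0$, $\frac\mu2\|\cdot\|^2$ or $\delta\|\cdot\|$ for (1.1), (1.2) or (1.3), respectively, and let $\mathcal J$ be the proximal map of $\beta\varphi$. After the residual variable is eliminated, the schemes (3.7), (4.7) and (4.20) of [21] read

$$\begin{aligned}y^k&=\mathcal J\big(\lambda^k+\beta(b-\mathcal AX^k)\big),\\ X^{k+1}&=\mathcal D_t(X^k+t\mathcal A^*y^k),\\ \lambda^{k+1}&=y^k-\beta\mathcal A(X^{k+1}-X^k).\end{aligned}\tag{2.1}$$

The fixed points are the KKT pairs, defined by

$$\mathcal A^*\bar\lambda\in\partial\|\bar X\|_*,\qquad b-\mathcal A\bar X\in\partial\varphi(\bar\lambda).$$

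We assume in this section that one exists, and we fix it. Put $\mathcal B=\sqrt\tau\mathcal A$ and

$$x_k=\frac{X^k-\bar X}t,\quad \ell_k=\frac{\lambda^k-\bar\lambda}{\sqrt\tau},\quad d_k=x_{k+1}-x_k,\quad g_k=\ell_{k+1}-\ell_k.$$

Let $\mathcal E_k=\|x_k\|_F^2+\|\ell_k\|^2$ and $Q(d)=\|d\|_F^2-\|\mathcal Bd\|^2$. For $a\in[1,4/3)$, consider the conditions

$$\|\mathcal Bd_k\|^2\le a\|d_k\|_F^2,\qquad Q(d_k-d_{k-1})\ge-2(a-1)\big(\|d_k\|_F^2+\|d_{k-1}\|_F^2\big).\tag{2.2}$$

They can be checked from the iterates. They hold whenever $\|\mathcal BH\|^2\le a\|H\|_F^2$ for $H=d_k$ and $H=d_k-d_{k-1}$.

### 2.2. Convergence analysis

Define $\mathcal F_{k+1}=\mathcal E_{k+1}+\frac12Q(d_k)+(a-1)\|d_k\|_F^2$. The first condition in (2.2) gives $\mathcal F_{k+1}\ge\mathcal E_{k+1}$.

**Lemma 2.1.** *If (2.2) holds at an index $k\ge1$, then*

$$\mathcal F_{k+1}\le\mathcal F_k-\|g_k+\tfrac12\mathcal Bd_k\|^2-(3-\tfrac94a)\|d_k\|_F^2.\tag{2.3}$$

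*If (2.2) holds for all large $k$, then $(X^k,\lambda^k)$ converges to a KKT pair.*

*Proof.* Let $v_k=(y^k-\bar\lambda)/\sqrt\tau=\ell_{k+1}+\mathcal Bd_k$. By (2.1),

$$\mathcal A^*\bar\lambda+\mathcal B^*v_k-d_k\in\partial\|X^{k+1}\|_*.$$

Monotonicity of $\partial\|\cdot\|_*$ and of $\partial\varphi$ gives

$$\langle x_{k+1},\mathcal B^*v_k-d_k\rangle\ge0,\qquad\langle v_k,-g_k-\mathcal Bx_{k+1}\rangle\ge0.\tag{2.4}$$

Adding these inequalities, we get for all $k\ge0$

$$\mathcal E_{k+1}\le\mathcal E_k-\|d_k\|_F^2-\|g_k\|^2-2\langle g_k,\mathcal Bd_k\rangle.\tag{2.5}$$

For $k\ge1$, monotonicity between $X^k$ and $X^{k+1}$ gives

$$2\langle g_k,\mathcal Bd_k\rangle\ge2\langle d_k,(\mathcal I-\mathcal B^*\mathcal B)(d_k-d_{k-1})\rangle=Q(d_k)-Q(d_{k-1})+Q(d_k-d_{k-1}).$$

Use this on one half of the cross term in (2.5), complete the square with the other half, and apply (2.2). The result is (2.3).

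Suppose that (2.2) holds eventually. Then the sequence is bounded and $d_k,g_k\to0$, so every cluster point is a fixed point. Take a cluster point as $(\bar X,\bar\lambda)$, which does not affect (2.2). Now $\mathcal F_k$ is eventually nonincreasing and tends to zero along a subsequence. Hence $\mathcal E_k\to0$. □

The restricted spectral radius is

$$\rho_j=\max\{\|\mathcal AH\|^2:\ \|H\|_F=1,\ \operatorname{rank}H\le j\}.$$

**Theorem 2.2.** *Let $\bar r\ge\max\{1,\operatorname{rank}X^0,\operatorname{rank}\bar X\}$ be an integer such that either $\bar r\ge\min(m,n)$ or*

$$\sum_{i=1}^{\bar r+1}\big(1-\sigma_i(\mathcal A^*\bar\lambda)\big)^2>56\,\mathcal E_0.\tag{2.6}$$

*If $\tau\rho_{3\bar r}<4/3$, then the sequence (2.1) converges to a KKT pair, and $\operatorname{rank}X^k\le\bar r$ for all $k$.*

*Proof.* Take $a=\max\{1,\tau\rho_{3\bar r}\}$. The rank bound implies (2.2). By Lemma 2.1, it therefore suffices to prove the rank bound when $\bar r<\min(m,n)$.

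Suppose that $X^0,\dots,X^k$ have rank at most $\bar r$. We use the unitarily invariant norms

$$\|H\|_{(j)}=\Big(\sum_{i\le j}\sigma_i(H)^2\Big)^{1/2}=\max\{\langle H,H'\rangle:\|H'\|_F\le1,\ \operatorname{rank}H'\le j\}.$$

Since $\mathcal J$ is nonexpansive, $\|v_j\|\le\|\ell_j-\mathcal Bx_j\|$. So for $j\le k$ the matrix $H_j=x_j+\mathcal B^*v_j$ satisfies

$$\|H_j\|_{(2\bar r)}\le(1+a)\|x_j\|_F+\sqrt a\,\|\ell_j\|\le\sqrt{7\mathcal E_j}.\tag{2.7}$$

We claim that $\mathcal E_k\le8\mathcal E_0$, and may assume $k\ge1$. By (2.4), $\|x_1\|_F^2\le\langle x_1,H_0\rangle$, so $\|d_0\|_F\le(1+\sqrt7)\sqrt{\mathcal E_0}$. By (2.5), $\mathcal E_1\le\mathcal E_0-Q(d_0)$. Together with (2.3), this gives

$$\mathcal E_k\le\mathcal F_k\le\mathcal F_1\le\mathcal E_0+\tfrac32(a-1)\|d_0\|_F^2\le8\mathcal E_0.$$

Now $X^{k+1}/t=\mathcal D_1(\bar G+H_k)$, where $\bar G=\bar X/t+\mathcal A^*\bar\lambda$. For each $i$, either $\sigma_i(\mathcal A^*\bar\lambda)=1$ or $\sigma_i(\bar G)=\sigma_i(\mathcal A^*\bar\lambda)$. If $\operatorname{rank}X^{k+1}>\bar r$, then $\sigma_i(\bar G+H_k)>1$ for $i\le\bar r+1$. The left side of (2.6) is then at most

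$$\sum_{i\le\bar r+1}\big(\sigma_i(\bar G+H_k)-\sigma_i(\bar G)\big)^2\le\|H_k\|_{(\bar r+1)}^2\le56\,\mathcal E_0,$$

by Mirsky's inequality [2] and (2.7). This contradicts (2.6). □

**Corollary 2.3.** *Let $X^*$ have rank $r\ge1$, let $\mathcal A$ have independent normal entries with mean $0$ and variance $1/p$, and let $b=\mathcal AX^*$. For $\varepsilon\in(0,1/3)$ there are $C,c>0$ such that, if $p\ge CrN$, the following holds with probability at least $1-Ce^{-cN}$. We have $\rho\ge mn/(2p)$, and the LALM started from zero converges whenever $1\le\tau\le4/3-\varepsilon$ and $t\ge\sigma_1(X^*)$.*

*Proof.* Take $\bar r=673r$. Each event below has the stated probability. By [4, Theorem 2.3],

$$\big|\|\mathcal AH\|^2-\|H\|_F^2\big|\le\tfrac\varepsilon2\|H\|_F^2\qquad\text{whenever }\operatorname{rank}H\le3\bar r.$$

Thus $\tau\rho_{3\bar r}<4/3$.

We use the least squares multiplier, as in [6]. Let $X^*=U\Sigma V^\top$, and let $\mathcal P$ project onto the space of matrices $UA^\top+BV^\top$. The least norm solution of $\mathcal P\mathcal A^*\bar\lambda=UV^\top$ satisfies $\|\bar\lambda\|^2\le2r$. Conditionally on $\mathcal A\mathcal P$, the matrix $(\mathcal I-\mathcal P)\mathcal A^*\bar\lambda$ is a compression of a Gaussian matrix with entry variance $\|\bar\lambda\|^2/p$. Its norm is therefore at most $3\sqrt{2rN/p}\le1/2$.

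So $(X^*,\bar\lambda)$ is a KKT pair with $\mathcal E_0\le3r$. If $\bar r<\min(m,n)$, the left side of (2.6) is at least $(\bar r+1-r)/4>168r$. Theorem 2.2 applies. Finally, $\rho\ge\|\mathcal A^*e_1\|_F^2\ge mn/(2p)$. □

## 3. LALM and LADM for matrix completion

A sampling operator has $\rho_1=\rho=1$, so Theorem 2.2 does not enlarge its step. Besides the rank, we must now control the individual rows of the iterates.

### 3.1. Assumptions and a normalized scheme

Let $X^*=U\Sigma V^\top$ have rank $r\ge1$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. Put

$$\nu=N\max\{\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\}\ge2r.$$

For a square matrix with the usual incoherence parameter $\mu_0$, this is $\nu=2\mu_0r$.

The operator $\mathcal A$ observes each entry independently with probability $q\in(0,1]$. Fix $s\in(0,4/3)$, and set

$$\tau=s/q,\qquad X^0=0,\qquad\lambda^0=0,\qquad\gamma=\min\{1-3s/4,\ s/4\}\le1/4.$$

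The parameters $\beta$ and $\mu$ do not depend on the sample. We treat two cases.

**Case A (LALM for (1.1)).** Here $b=\mathcal AX^*$, and we put $\chi=\min\{1,\sigma_r/t\}$.

**Case B (LADM for (1.2)).** Here $b=\mathcal A(X^*+E)$. The entries of $E$ are centered, bounded in modulus by $\sigma_E$, and independent of each other and of the sample. We assume $\beta\mu\le\gamma/4$ and put $\chi=\beta\mu$.

In both cases let $\kappa=\max\{1,\sigma_1/t\}/\chi$. In Case A, $\kappa=\sigma_1/\sigma_r$ for every $t\in[\sigma_r,\sigma_1]$. In Case B with $\beta\mu=\gamma/4$, $\kappa$ is of order $\max\{1,q\sigma_1/\mu\}$.

For a large constant $C_*=C_*(s)$ we assume

$$Nq\ge C_*r^2\nu^4\kappa^6\log^6N,\tag{3.1}$$

and in Case B also

$$\mu\ge C_*r\nu\kappa\,\sigma_E\sqrt{Nq}\,\log N.\tag{3.2}$$

We pass to symmetric $N\times N$ matrices through the dilation $\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Put $M=\mathcal H(X^*)/t$ and $X_k=\mathcal H(X^k)/t$.

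Let $\omega$ be the symmetric matrix equal to $1$ on the two diagonal blocks, to $1/q$ at observed positions, and to $0$ elsewhere. Set

$$\Xi=\omega-\mathbf 1\mathbf 1^\top,\qquad\mathcal RH=\omega\circ H,\qquad\|H\|_{\mathcal R}^2=\langle H,\mathcal RH\rangle.$$

In Case B let $\theta=1/(1+\beta\mu)$, $\Delta=\mathcal H(\mathcal A^*\mathcal AE)/\mu$ and $\epsilon=q\sigma_E/\mu$. In Case A let $\theta=1$, $\Delta=0$ and $\epsilon=0$. Put $\pi_k=1-\theta^{k+1}$, and let $f(z)=\operatorname{sign}(z)(|z|-1)_+$ act on eigenvalues. Then (2.1) becomes

$$\begin{aligned}Y_k&=\theta\big(L_k+s(M-X_k)\big),& G_k&=X_k+\mathcal RY_k+\pi_k\Delta,\\ X_{k+1}&=f(G_k),& L_{k+1}&=Y_k-s(X_{k+1}-X_k),\end{aligned}\tag{3.3}$$

with $X_0=L_0=0$ and $\mathcal H(\mathcal A^*\lambda^k)=\mathcal RL_k+\pi_{k-1}\Delta$.

For $1\le l\le N$, *run $l$* is (3.3) with row and column $l$ of $\Xi$ and $\Delta$ set to zero, and with $\omega$ changed accordingly. Its variables carry a superscript $(l)$. They are independent of row and column $l$ of the data. Run $0$ is the actual iteration. In every run,

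$$G_k^{(l)}=X_k^{(l)}+Y_k^{(l)}+W_k^{(l)},\qquad W_k^{(l)}=\Xi^{(l)}\circ Y_k^{(l)}+\pi_k\Delta^{(l)}.$$

For $l\ge1$ we have $W_k^{(l)}e_l=0$. With $w=w_k^{(l)}:=(\Xi\circ Y_k^{(l)}+\pi_k\Delta)e_l$, we also have

$$G_k-G_k^{(l)}=(X_k-X_k^{(l)})+\mathcal R(Y_k-Y_k^{(l)})+e_lw^\top+we_l^\top.\tag{3.4}$$

Let $P$ be the orthogonal projector onto the range of $M$. It has rank $2r$, and $\|P\|_{2,\infty}^2=\nu/N$. Write $P^\perp=I-P$ and $\mathcal P_TH=H-P^\perp HP^\perp$, and let $T$ be the range of $\mathcal P_T$ on symmetric matrices. The spectral projector of $G$ for the eigenvalues of modulus greater than $\xi$ is denoted by $\Pi_\xi(G)$.

Below, $C$ and $c$ are positive constants that depend only on $s$ and may change from line to line. We also use

$$\alpha=C_0\sqrt{\frac{\log N}{Nq}},\qquad K=\lceil C_1\kappa\log N\rceil,\qquad\eta=\frac{c_1}{\sqrt\kappa},\qquad\zeta=\frac{c_2\eta}{r\nu\sqrt K}.$$

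Here $C_0$ is absolute. The constants $C_1$ (large), $c_1,c_2$ (small) and $C_*$ (large) are chosen in this order, and $C,c$ do not depend on them. We require $20\eta\le\gamma/2$. By (3.1), (3.2) and $q\le1$, a large $C_*$ ensures

$$\kappa\le K\le N,\qquad\alpha\sqrt\nu\le\eta,\qquad\alpha N\epsilon\le\zeta/2,\qquad8N^{-3/2}\le\eta.\tag{3.5}$$

It also makes $\alpha\nu K^2/\zeta$ and $K^3\nu/N$ as small as we wish.

### 3.2. Convergence analysis

Five lemmas precede the theorem. The first is a stability estimate, which will be applied to single columns, to differences between runs, and to differences in time.

Let $\mathcal C$ be a self-adjoint positive semidefinite operator on a Euclidean space with norm $|\cdot|$. Put $|x|_{\mathcal C}^2=\langle x,\mathcal Cx\rangle$ and

$$\Psi(x,\ell)=|x|^2-\frac s2|x|_{\mathcal C}^2+\frac1s|\ell|_{\mathcal C}^2.$$

Expanding the squares gives the identity

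$$\begin{aligned}\Psi(x^+,\ell-sx^+)-\Psi(x,\ell)={}&-2\langle x^+,x-x^++\mathcal C(\ell-sx)\rangle\\&-|x^+-x|^2+\frac{3s}4|x^+-x|_{\mathcal C}^2-\frac s4|x^++x|_{\mathcal C}^2.\end{aligned}\tag{3.6}$$

**Lemma 3.1.** *Let $y=\theta(\ell-sx)$ and $\ell^+=y-s(x^+-x)$. Suppose that $|\langle u,(\mathcal C-\mathcal I)u'\rangle|\le\frac\gamma2|u||u'|$ for $u,u'\in\{x,x^+\}$. Then $\Psi(x,\ell)\ge\frac14|x|^2+\frac1s|\ell|_{\mathcal C}^2$, likewise for $(x^+,\ell^+)$, and*

$$\Psi(x^+,\ell^+)\le\Psi(x,\ell)-2\langle x^+,x-x^++\mathcal Cy\rangle-\frac\gamma2|x|^2-\gamma|x^+|^2-\frac{1-\theta}s|\ell|_{\mathcal C}^2.\tag{3.7}$$

*In particular, if $\langle x^+,x-x^++\mathcal Cy\rangle\ge-F|x^+|$, then*

$$\Psi(x^+,\ell^+)\le\theta\,\Psi(x,\ell)+F^2/\gamma.\tag{3.8}$$

*Proof.* The lower bound follows from $|x|_{\mathcal C}^2\le\frac98|x|^2$.

Apply (3.6) with $\tilde\ell=y+sx=\theta\ell+(1-\theta)sx$ in place of $\ell$. For $\mathcal C=\mathcal I$, its second line is at most $-2\gamma(|x|^2+|x^+|^2)$. Passing to $\mathcal C$ adds at most $\gamma(|x|^2+|x^+|^2)$. By convexity and $1-\theta\le\gamma/4$,

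$$\Psi(x,\tilde\ell)\le\Psi(x,\ell)-\frac{1-\theta}s|\ell|_{\mathcal C}^2+\frac\gamma2|x|^2.$$

This proves (3.7). For (3.8), use $2F|x^+|-\gamma|x^+|^2\le F^2/\gamma$ and $\Psi(x,\ell)\le|x|^2+\frac1s|\ell|_{\mathcal C}^2$. □

**Lemma 3.2.** *With probability at least $1-N^{-10}$, the following hold.*

(a) *$\|\Xi\|\le\alpha N$ and $\|\Delta\|\le\alpha N\epsilon$, and every row sum of $\omega$ is at most $2N$.*

(b) *$\|\mathcal P_T(\mathcal R-\mathcal I)\mathcal P_T\|\le\alpha\sqrt\nu$ on symmetric matrices.*

(c) *For $1\le l\le N$, $0\le k\le N$, and $\Pi=I$ or $\Pi=\Pi_\xi(G_k^{(l)})$ with any $\xi>0$,*

$$\|\Pi w_k^{(l)}\|\le\alpha N\big(\|Y_k^{(l)}\|_\infty+\epsilon\big)\|\Pi\|_{2,\infty}.$$

*Proof.* We use the matrix Bernstein inequality [19, Theorem 1.6] in the following form. Let $Z_i$ be independent centered matrices with dimensions at most $N^2$. Suppose that $\|Z_i\|\le B$, and that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then, with probability at least $1-N^{-20}$, the norm $\|\sum Z_i\|$ is at most an absolute constant times $\sqrt{v\log N}+B\log N$.

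For $\Xi$ and its row sums, take $B=1/q$ and $v=N/q$. For $\Delta$, take $B=\epsilon/q$ and $v=N\epsilon^2/q$.

For (b), let $F_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$. The operator equals $\sum_{i<j}\Xi_{ij}(\mathcal P_TF_{ij})\otimes(\mathcal P_TF_{ij})$, and $\|\mathcal P_TF_{ij}\|_F^2\le2\nu/N$. So we may take $B=v=2\nu/(Nq)$.

For (c), condition on the data outside row and column $l$. This fixes $Y_k^{(l)}$ and the at most $N+2$ projectors concerned. The coordinates of $w_k^{(l)}$ are then independent and centered. Put $D=(\|Y_k^{(l)}\|_\infty+\epsilon)\|\Pi\|_{2,\infty}$. The sum $\sum_j(w_k^{(l)})_j\Pi e_j$ satisfies the hypotheses with $B=D/q$ and $v=ND^2/q$.

A union bound completes the proof. □

From now on we work on this event. The norm bounds in (a) pass to the compressions $\Xi^{(l)}$ and $\Delta^{(l)}$. The row sum bound gives, for all $N\times N$ matrices $D$ and $F$,

$$\|DF\|_{\mathcal R}=\|F^\top D^\top\|_{\mathcal R}\le\sqrt{2N}\,\|D\|_{2,\infty}\|F\|_F.\tag{3.9}$$

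The same bound holds for $\|DF\|_F$.

Call a symmetric matrix *flat* if the orthogonal projector $\Pi$ onto its range satisfies

$$\|P^\perp\Pi\|_{2,\infty}\le\eta/\sqrt N.$$

In that case $\|\Pi\|_{2,\infty}\le2\sqrt{\nu/N}$. Moreover $\|P^\perp\Pi\|\le\eta<1$, so the rank is at most $2r$. Both $0$ and $M$ are flat.

A difference of flat matrices may be concentrated on a few rows and columns. Nevertheless, $\mathcal R$ nearly preserves inner products of such differences, however small the nonzero eigenvalues are.

**Lemma 3.3.** *Suppose that each of $H,H'$ lies in $T$ or is a difference of two flat matrices. Then*

$$\|H-\mathcal P_TH\|_F\le3\eta\|H\|_F,\qquad|\langle H,(\mathcal R-\mathcal I)H'\rangle|\le20\eta\|H\|_F\|H'\|_F.$$

*Consequently $\|H\|_{\mathcal R}\le2\|H\|_F$ and $\|\mathcal P_T\mathcal RH-H\|_F\le23\eta\|H\|_F$.*

*Proof.* Let $H=X-X'$, where $X,X'$ are flat with range projectors $\Pi,\Pi'$. Since $(I-\Pi)H(I-\Pi')=0$,

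$$P^\perp HP^\perp=(P^\perp\Pi)\,H(I-\Pi')P^\perp+P^\perp H\,(P^\perp\Pi')^\top.$$

By (3.9), this matrix has Frobenius norm and $\mathcal R$-seminorm at most $3\eta\|H\|_F$. For $H\in T$ it vanishes.

Now split $H$ and $H'$ into their components in $T$ and $T^\perp$. By Lemma 3.2(b) and the Cauchy–Schwarz inequality,

$$|\langle H,(\mathcal R-\mathcal I)H'\rangle|\le(\eta+6\sqrt2\,\eta+18\eta^2)\|H\|_F\|H'\|_F.$$

The last two assertions follow by taking $H'=H$ and $H'\in T$. □

Thus Lemma 3.1 applies with $\mathcal C=\mathcal R$ to differences of flat matrices. The next lemma is the central step. Its proof uses the following Davis–Kahan inequality [2].

Let $\Pi,\Pi'$ be spectral projectors of symmetric matrices $G,G'$. If the eigenvalues of $G$ on $\ker\Pi$ have distance at least $g$ from those of $G'$ on the range of $\Pi'$, then

$$\|(I-\Pi)\Pi'\|_F\le g^{-1}\|(G-G')\Pi'\|_F.\tag{3.10}$$

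If the two projectors have equal rank, the left side equals $\|\Pi-\Pi'\|_F/\sqrt2$.

**Lemma 3.4.** *For $0\le k\le K$ we have $\|W_k\|\le\zeta$ and $\|P^\perp(\mathcal RL_k)P^\perp\|\le1/2$. Moreover, there is $\xi\in[1/2,3/4]$, depending on $k$, such that*

$$\|P^\perp\Pi_\xi(G_k^{(l)})\|_{2,\infty}\le\frac\eta{2\sqrt N}\qquad(0\le l\le N).\tag{3.11}$$

*In particular, every $X_{k+1}^{(l)}$ is flat.*

*Proof.* By induction, assume that $X_j^{(l)}$ is flat for all $j\le k$ and all $l$. In Steps 1 and 2 we fix an arbitrary run and omit its superscript.

*Step 1: size of the perturbation.* We show that $\|W_j\|\le\zeta$ by induction on $j\le k$. For any vector $u$, the vectors

$$x_i=(X_i-M)u,\qquad\ell_i=L_iu,\qquad y_i=Y_iu$$

obey the recursion in Lemma 3.1, and

$$x_i-x_{i+1}+y_i=(G_i-f(G_i))u-W_iu.\tag{3.12}$$

If $\|u\|=1$ and $i<j$, the right side has norm at most $2$. Apply (3.8) with $\mathcal C=\mathcal I$ and $F=2$. Since $\|M\|\le\kappa\le K$, we obtain $\|X_i\|\le CK$ for $i\le j$.

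We next use the inequality

$$\|\Xi\circ(AB^\top)\|\le\|\Xi\|\,\|A\|_{2,\infty}\|B\|_{2,\infty}.$$

It follows by applying Cauchy–Schwarz to $\sum_i(u\circ Ae_i)^\top\Xi(v\circ Be_i)$. For a flat matrix $X=\Pi X\Pi$, it shows that $\|\Xi\circ X\|\le4\alpha\nu\|X\|$. Also $\alpha N\|X\|_\infty\le4\alpha\nu\|X\|$.

By (3.3), $Y_j$ and $L_j$ are linear combinations of $M,X_0,\dots,X_j$ whose coefficients have absolute sum at most $CK$. Hence

$$\max\{\|\Xi\circ Y_j\|,\ \|\Xi\circ L_j\|,\ \alpha N\|Y_j\|_\infty\}\le C\alpha\nu K^2\le\zeta/2.$$

With (3.5), this gives $\|W_j\|\le\zeta$. It also reduces Lemma 3.2(c), for $j\le k$, to

$$\|w_j^{(l)}\|\le\zeta,\qquad\|\Pi w_j^{(l)}\|\le\zeta\|\Pi\|_{2,\infty}\quad\text{for }\Pi=\Pi_\xi(G_j^{(l)}).\tag{3.13}$$

*Step 2: vectors in the kernel of $M$.* Let $Mu=0$, so that $x_0=\ell_0=0$ and $x_{i+1}=f(G_i)u$. Since $f(z)(z-f(z))\ge0$, equation (3.12) gives

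$$\langle x_{i+1},x_i-x_{i+1}+y_i\rangle\ge-\|W_iu\|\,\|x_{i+1}\|.$$

By (3.8),

$$\|G_ku\|+\|L_ku\|\le C\sqrt K\max_{j\le k}\|W_ju\|.\tag{3.14}$$

Thus $\|G_kP^\perp\|+\|L_kP^\perp\|\le C\sqrt K\zeta\le1/8$. As $\mathcal RL_k=L_k+\Xi\circ L_k$, the asserted bound on $\mathcal RL_k$ follows.

In run $l\ge1$, take $u=P^\perp e_l$. Then $W_j^{(l)}u=-W_j^{(l)}Pe_l$ has norm at most $\zeta\sqrt{\nu/N}$. So (3.14) yields

$$\|G_k^{(l)}P^\perp e_l\|\le C\zeta\sqrt{K\nu/N}.\tag{3.15}$$

*Step 3: comparison of runs.* Fix $l\ge1$, and now put

$$x_j=X_j-X_j^{(l)},\qquad\ell_j=L_j-L_j^{(l)},\qquad y_j=Y_j-Y_j^{(l)}.$$

These obey the recursion in Lemma 3.1 and start from zero. Let $j<k$. As a proximal map, $f$ is firmly nonexpansive, so (3.4) gives

$$\langle x_{j+1},x_j-x_{j+1}+\mathcal Ry_j\rangle\ge-2e_l^\top x_{j+1}w_j^{(l)}.$$

Let $\Pi=\Pi_1(G_j)$ and $\Pi'=\Pi_1(G_j^{(l)})$. They are the range projectors of the flat matrices $X_{j+1}$ and $X_{j+1}^{(l)}$. Since $x_{j+1}=x_{j+1}\Pi'+\Pi x_{j+1}(I-\Pi')$, (3.13) implies

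$$|e_l^\top x_{j+1}w_j^{(l)}|\le\big(\|\Pi'w_j^{(l)}\|+\|\Pi e_l\|\|w_j^{(l)}\|\big)\|x_{j+1}\|\le4\zeta\sqrt{\nu/N}\,\|x_{j+1}\|_F.$$

Lemma 3.3 allows us to use (3.8) with $\mathcal C=\mathcal R$. We obtain

$$\|x_j\|_F+\|y_j\|_{\mathcal R}\le C\zeta\sqrt{K\nu/N}\qquad(j\le k).\tag{3.16}$$

The matrix $y_k$ is a combination of $x_0,\dots,x_k$ with absolute coefficient sum at most $CK$. Therefore $\|x_k+y_k\|_F\le C\zeta\sqrt{K^3\nu/N}\le\zeta$. With Step 1, this gives $\|G_k-G_k^{(l)}\|\le3\zeta$.

*Step 4: spectral projectors.* By Step 2, $G_k$ has at most $2r$ singular values above $1/8$. The intervals of radius $1/(20r)$ around them have total length at most $1/5$. Hence some $\xi\in[1/2,3/4]$ has distance at least $1/(20r)$ from all singular values of $G_k$.

Put $\Pi^{(l)}=\Pi_\xi(G_k^{(l)})$. Since $3\zeta<1/(20r)$, Weyl's inequality shows that these projectors all have the same rank.

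Multiply (3.4) on the right by $\Pi^{(l)}$. By (3.9) and duality,

$$\|(x_k+\mathcal Ry_k)\Pi^{(l)}\|_F\le\sqrt{2N}\big(\|x_k\|_F+\|y_k\|_{\mathcal R}\big)\|\Pi^{(l)}\|_{2,\infty}.$$

By (3.13), the two remaining terms contribute at most $2\zeta\|\Pi^{(l)}\|_{2,\infty}$. Here $\xi$ may depend on the whole sample, because (3.13) holds for all $\xi$ simultaneously.

Let $\phi=\max_{0\le l\le N}\|P^\perp\Pi^{(l)}\|_{2,\infty}$. Then $\|\Pi^{(l)}\|_{2,\infty}\le\sqrt{\nu/N}+\phi$. From (3.10) and (3.16),

$$\|\Pi^{(0)}-\Pi^{(l)}\|_F\le Cr\zeta\sqrt{K\nu}\,\big(\sqrt{\nu/N}+\phi\big)\le Cc_2\eta\,(N^{-1/2}+\phi).$$

The $i$th row of $P^\perp\Pi^{(l)}$ has norm

$$\|\Pi^{(l)}P^\perp e_i\|\le\xi^{-1}\|G_k^{(i)}P^\perp e_i\|+\|\Pi^{(l)}-\Pi^{(i)}\|.$$

Using (3.15), we conclude that $\phi\le Cc_2\eta(N^{-1/2}+\phi)$. For small $c_2$ this implies (3.11). Finally, the range of $X_{k+1}^{(l)}$ lies in that of $\Pi^{(l)}$, so $X_{k+1}^{(l)}$ is flat. □

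In Case B, the factor $\theta<1$ in (3.8) supplies a contraction. In Case A, it comes from the curvature of the nuclear norm. Let $S=\operatorname{sign}(M)=\mathcal H(UV^\top)$, and put

$$h_k=\mathcal P_T\mathcal RL_k-S,\qquad\Upsilon_k=\Big(1-\frac s2\Big)\|X_k-M\|_F^2+\frac1s\|h_k\|_F^2.$$

**Lemma 3.5.** *In Case A, suppose that $X_k$ and $X_{k+1}$ are flat and that $\|P^\perp(\mathcal RL_k)P^\perp\|\le1$. Then $\Upsilon_{k+1}\le(1-c\chi)\Upsilon_k$.*

*Proof.* Write $x=X_k-M$, $x^+=X_{k+1}-M$ and $h=h_k$. The matrix

$$Z=G_k-X_{k+1}=x-x^++\mathcal RL_k-s\mathcal Rx$$

satisfies $\|Z\|\le1$ and $\langle Z,X_{k+1}\rangle=\|X_{k+1}\|_*$. The subgradient inequality at $M$ gives

$$\|X_{k+1}\|_*\ge\langle S,X_{k+1}\rangle+\|P^\perp x^+P^\perp\|_*.$$

Therefore

$$\langle Z,x^+\rangle\ge\langle S,x^+\rangle+\|P^\perp x^+P^\perp\|_*+\langle S-Z,M\rangle.\tag{3.17}$$

Put $v=\|\mathcal P_T(Z-S)\|_F$ and $u=(\|x\|_F^2+\|x^+\|_F^2)^{1/2}$. Write $M=\sum_im_iz_iz_i^\top$ with orthonormal $z_i$ and $|m_i|\ge\chi$. Since $\|Zz_i\|\le1=\|Sz_i\|$,

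$$\langle S-Z,M\rangle=\sum_i|m_i|\big(1-\langle Sz_i,Zz_i\rangle\big)\ge\frac\chi2\|(S-Z)P\|_F^2\ge\frac\chi4v^2.$$

By hypothesis, $\langle\mathcal RL_k,x^+\rangle\le\langle S+h,x^+\rangle+\|P^\perp x^+P^\perp\|_*$. So (3.17) and Lemma 3.3 yield

$$\langle x^+,x-x^++h-sx\rangle\ge\frac\chi4v^2-C\eta u^2.$$

We have $h_{k+1}=h-s\mathcal P_T\mathcal Rx^+$ and $\mathcal P_T(Z-S)=h+\mathcal P_T(x-x^+-s\mathcal Rx)$. Lemma 3.3 thus also gives

$$\|h_{k+1}-(h-sx^+)\|_F\le C\eta u,\qquad\|h\|_F\le v+Cu.$$

Apply (3.7) with $\mathcal C=\mathcal I$ and $\ell=h$. We get

$$\Upsilon_{k+1}\le\Upsilon_k-\frac\chi2v^2-\frac\gamma2u^2+C\eta(u^2+uv).$$

Since $\eta\le c_1\sqrt\chi$, the last term is at most $\frac\chi4v^2+\frac\gamma4u^2$ for small $c_1$. The lemma follows because $\Upsilon_k\le C(u^2+v^2)$. □

**Theorem 3.6.** *For every $s\in(0,4/3)$ there are $C_*,C,c>0$ with the following property. Assume Case A and (3.1), or Case B and (3.1)–(3.2). Then, with probability at least $1-N^{-10}$, the sequence (2.1) with $\tau=s/q$ and $(X^0,\lambda^0)=(0,0)$ converges to a KKT pair $(\bar X,\bar\lambda)$. For all $k$,*

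$$\operatorname{rank}X^k\le r,\qquad\|X^k-\bar X\|_F\le C\kappa t\sqrt r\,(1-c\chi)^k.$$

*In Case A, moreover, $\bar X=X^*$ and $\sigma_{r+1}(\mathcal A^*\bar\lambda)\le3/4$.*

*Proof.* Call $k$ *good* if $X_0,\dots,X_k$ are flat and $\|P^\perp(\mathcal RL_j)P^\perp\|\le3/4$ for all $j<k$. By Lemma 3.4, $K+1$ is good. We first show that if $k$ is good, then

$$\|X_{j+1}-X_j\|_F+\|L_{j+1}-L_j\|_{\mathcal R}\le C\sqrt r\,\kappa\chi\,(1-c\chi)^j\qquad(j<k).\tag{3.18}$$

Note that $\kappa\chi=\max\{1,\|M\|\}$.

In Case A, $\Upsilon_0\le Cr(\kappa\chi)^2$ and $L_{j+1}-L_j=s(M-X_{j+1})$. So (3.18) follows from Lemmas 3.3 and 3.5.

In Case B, put $x_j=X_{j+1}-X_j$, $\ell_j=L_{j+1}-L_j$ and $y_j=Y_{j+1}-Y_j$. These obey the recursion in Lemma 3.1, and

$$G_{j+1}-G_j=x_j+\mathcal Ry_j+(1-\theta)\theta^{j+1}\Delta.\tag{3.19}$$

For $j\le k-2$, the matrix $x_{j+1}$ has rank at most $4r$. Hence $|\langle\Delta,x_{j+1}\rangle|\le\zeta\sqrt r\,\|x_{j+1}\|_F\le\|x_{j+1}\|_F$. By firm nonexpansiveness, (3.8) applies with $\mathcal C=\mathcal R$ and $F=(1-\theta)\theta^{j+1}$. Dividing by $\theta^{j+1}$ and summing gives

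$$\Psi(x_j,\ell_j)\le\theta^j\big(\Psi(x_0,\ell_0)+1/\gamma\big)\qquad(j<k).$$

Since $G_0=\theta sM+W_0$ and $\|W_0\|\le1$, we have $\|X_1\|\le s\|M\|$. Also $\ell_0=\theta sM-sX_1$. Thus $\Psi(x_0,\ell_0)\le Cr\|M\|^2$, and (3.18) follows from $\theta=1/(1+\chi)$.

Next we show that every index is good. Suppose that $k>K$ is good. Identity (3.19) holds in both cases, and we have $\|\mathcal RH\|_F\le\sqrt N\|H\|_{\mathcal R}$ and $\|\Delta\|_F\le\sqrt N$. Summing (3.18) from $K$ to $k-1$ therefore gives

$$\|G_k-G_K\|_F+\|\mathcal R(L_k-L_K)\|_F\le C\sqrt{Nr}\,\kappa\,(1-c\chi)^K\le N^{-2}.$$

The last inequality holds for large $C_1$, because $\chi\kappa\ge1$ and $\sqrt r\,\kappa\le N$. By Lemma 3.4, it follows that $\|P^\perp(\mathcal RL_k)P^\perp\|\le3/4$.

Let $\Pi=\Pi_\xi(G_K)$ be the projector in (3.11). Since $\xi\le3/4$, inequality (3.10) gives $\|(I-\Pi)\Pi_1(G_k)\|_F\le4N^{-2}$. Hence

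$$\|P^\perp\Pi_1(G_k)\|_{2,\infty}\le\frac\eta{2\sqrt N}+4N^{-2}\le\frac\eta{\sqrt N}.$$

So $X_{k+1}$ is flat and $k+1$ is good.

All iterates are therefore flat, which gives the rank bound. By (3.18), $X_k$ converges at the stated rate and $\mathcal RL_k$ converges. Since $\mathcal A^*$ is injective, $\lambda^k$ converges too. The limit is a fixed point of (2.1), hence a KKT pair. In Case A, $\Upsilon_k\to0$ and $\|P^\perp(\mathcal RL_k)P^\perp\|\le3/4$ give the last assertion. □

For example, in Case A with $t=\sigma_r$,

$$\|X^k-X^*\|_F\le C\sqrt r\,\sigma_1(1-c)^k.$$

The contraction factor depends only on $s$.

A simple safeguard retains the unconditional convergence of [21].

**Corollary 3.7.** *Let $a=\frac12(\max\{1,s\}+\frac43)$, and halve $\tau$ after any iteration $k\ge1$ at which (2.2) fails. The resulting method converges for each of (1.1)–(1.3) that has a KKT pair, for every initial point and every initial $\tau$. On the event of Theorem 3.6, it never halves $\tau$.*

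*Proof.* Conditions (2.2) hold automatically once $\tau\rho\le a$. So $\tau$ is eventually constant, and Lemma 2.1 applies.

In Theorem 3.6, each $\mathcal H(d_k)$ is a difference of flat matrices. Lemma 3.3 then gives (2.2) whenever $\max\{1,s\}+20s\eta\le a$, which holds for small $c_1$. □

## 4. Limits on the step size of the LALM

This section concerns (1.1). We first show that a restriction on the initial point is unavoidable.

**Proposition 4.1.** *For any $\mathcal A$, $b$ and $\beta$, if $\tau\rho>4/3$, then the LALM is unbounded from some initial points.*

*Proof.* Let $H$ be a top eigenvector of $\mathcal A^*\mathcal A$. Put $u_k=\langle H,X^k\rangle$ and $v_k=t\langle\mathcal AH,\lambda^k\rangle$. Since $\mathcal D_t(G)-G$ is uniformly bounded,

$$u_{k+1}=(1-\tau\rho)u_k+v_k+O(1),\qquad v_{k+1}=v_k-\tau\rho u_{k+1}+O(1).$$

The linear part has characteristic polynomial $(z-1)^2+\tau\rho(2z-1)$, which has a root $z<-1$. So a nonzero linear combination $\psi_k$ of $u_k$ and $v_k$ satisfies $\psi_{k+1}=z\psi_k+O(1)$. It is unbounded when $|\psi_0|$ is large. □

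**Proposition 4.2.** *Let $(X^*,\bar\lambda)$ be a KKT pair with $\operatorname{rank}X^*=r\ge1$ and $\sigma_{r+1}(\mathcal A^*\bar\lambda)<1$. If $\tau\|b\|^2>\frac43\|X^*\|_F^2$, then for every $\beta$ the derivative of the LALM map at this pair has an eigenvalue below $-1$.*

*Proof.* No singular value of $\bar G=X^*+t\mathcal A^*\bar\lambda$ equals $t$, so $\mathcal D_t$ is smooth near $\bar G$. Its derivative $\mathcal G$ is self-adjoint and positive semidefinite, because a proximal map is the gradient of a convex function. For small $\varepsilon$ we have $\mathcal D_t(\bar G+\varepsilon X^*)=(1+\varepsilon)X^*$, so $\mathcal GX^*=X^*$.

For $z\le-1$, consider the self-adjoint operator

$$\mathcal Q(z)=z\mathcal I-\mathcal G+\tau\,\frac{2z-1}{z-1}\,\mathcal G^{1/2}\mathcal A^*\mathcal A\,\mathcal G^{1/2}.$$

It is negative definite for large $|z|$, whereas

$$\langle X^*,\mathcal Q(-1)X^*\rangle=\tfrac32\tau\|b\|^2-2\|X^*\|_F^2>0.$$

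Hence $\mathcal Q(z)F=0$ for some $z<-1$ and $F\ne0$. The matrix $H=\mathcal G^{1/2}F$ is nonzero, since otherwise $zF=0$. Substitution shows that $\big(H,-\frac{\beta z}{z-1}\mathcal AH\big)$ is an eigenvector of the derivative with eigenvalue $z$. □

In Case A, Lemma 3.2(b) gives

$$\Big|\frac{\|b\|^2}{q\|X^*\|_F^2}-1\Big|\le\alpha\sqrt\nu,\tag{4.1}$$

and the right side tends to zero as $N\to\infty$. Fixed points do not depend on $\tau$. So the limit in Theorem 3.6 becomes linearly unstable once $\tau q>4/3+o(1)$, as does every other pair covered by Proposition 4.2.

The last result shows that no choice of $\beta$ compensates for a short step.

**Proposition 4.3.** *Let $\mathcal A$ be a sampling operator and $b=\mathcal AX^*$. For $\tau\le4/3$ and any $\beta$, the LALM started from zero satisfies $\|X^k\|_F\le2k\|b\|$. In particular, under (4.1),*

$$\|X^k-X^*\|_F\ge\tfrac12\|X^*\|_F\qquad\text{for all }k\le\frac1{6\sqrt q}.$$

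*Proof.* Use (3.3) with $s=\tau q$, and take $\mathcal C=\mathcal R$. Since $s\|\mathcal R\|\le4/3$, the second line of (3.6) is nonpositive. Also, $\sqrt\Psi$ is a seminorm and $\Psi(x,\ell)\ge\frac13\|x\|_F^2$.

Apply (3.6) with $x=X_k$, $x^+=X_{k+1}$ and $\ell=L_k+sM$. Its inner product equals $\|X_{k+1}\|_*\ge0$. Hence

$$\sqrt{\Psi(X_{k+1},L_{k+1})}\le\sqrt{\Psi(X_k,L_k+sM)}\le\sqrt{\Psi(X_k,L_k)}+\sqrt s\,\|M\|_{\mathcal R}.$$

Summing and undoing the normalization gives $\|X^k\|_F\le\sqrt{3\tau}\,k\|b\|$. Finally, (4.1) implies $\|b\|^2\le2q\|X^*\|_F^2$. □

## 5. Connections to existing work

### 5.1. Connections to the $4/3$ theory

Inequality (2.5) is the basic estimate of [21]. Combining it with monotonicity between consecutive iterates to reach $4/3$ is known from the work of He, Ma and Yuan [11] and from analyses of the equivalent Chambolle–Pock method [1, 15]. Lemma 2.1 records the directions in which such an argument uses the norm of $\mathcal A$.

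The quadratic form $\Psi$ is also a known metric for the LALM; see [12] and [14, Proposition 4.2]. Reducing the step when a local test fails is standard [18]. Corollary 3.7 adds a guarantee that a step of order $1/q$ is accepted at every iteration.

### 5.2. Connections to low-rank algorithms

Garber [9] and Garber and Kaplan [10] used a spectral gap at a solution to bound the rank of nearby iterates. Xiao and Zhang [20] combined sparsity of the iterates with restricted eigenvalues. Theorem 2.2 adapts these ideas to enlarge the step of (2.1).

Cai, Candès and Shen [3] recommended a step of order $1/q$ for singular value thresholding on heuristic grounds, while their theorem covers steps below $2$. For the nonconvex singular value projection method, convergence with such steps was conjectured in [13]. Ding and Chen [8] proved it for positive semidefinite matrices when $nq\gtrsim\kappa^6\mu_0^4r^6\log n$. For square matrices, (3.1) has the same polynomial dependence and more logarithms. Unlike that method, (2.1) is not given the rank.

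Leave-one-out runs come from [8, 17], and [7] used them to study the solution of (1.2). Lemma 3.2(b) is the tangent space estimate of Candès and Recht [5].

The additional obstacle in (2.1) is that the multiplier accumulates past errors, and the shrinkage acts on matrices with no prescribed spectral gap. Lemmas 3.3 and 3.4 address these two points. To our knowledge, convergence of the LALM or the LADM with a step of order $1/q$ has not been established in the literature.

## 6. Conclusions

The bound $4/(3\rho)$ is the limit for the LALM when all initial points must be allowed. From a zero start on the low-rank problems considered here, much longer steps converge. For noiseless matrix completion under (3.1), they give linear convergence up to the asymptotic stability threshold $4/(3q)$.

Several restrictions remain. The exponents in (3.1) are not optimized. In Case B, (3.1) bounds $\mu$ from below through $\kappa$, so arbitrarily small $\mu$ is not covered. For (1.3) we have proved Theorem 2.2 and the safeguarded convergence, but no analogue of Theorem 3.6. Finally, Proposition 4.2 shows instability above the threshold, and does not show that every run from zero diverges there.
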